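# Pricing a Pool Without Debiasing: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **pool** model of dynamic pricing, $n$ unit-demand customers check the price at Poisson times, and each leaves for good once she buys. The paper that introduced this model shows that, with $k$ prices and unknown demand, a learn-then-earn policy has regret $\tilde O(k^{3/4}n^{3/4})$. A later version improves this to $\tilde O(k^{2/3}n^{2/3})$. Both proofs *debias* the observed sales and then track how estimation errors pass from one price to the next. We show that neither step is needed. Using raw sales counts, one summation by parts and a variance bound, we prove that the regret is at most $5v_1(kn)^{2/3}$ for every monitoring rate, where $v_1$ is the highest price. A Chernoff bound in place of the variance bound gives $\tilde O(k^{1/3}n^{2/3})$. We also give a short derivation of the optimal $1/k$ competitive ratio for non-adaptive policies.

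## 1 Introduction

A retailer who tests a discount on a fixed clientele changes the market that it is trying to measure: whoever buys during one test is absent from the next. This effect does not arise in the classical **stream** model, where every customer is a fresh sample. The **pool** model of [Anonymous, 2023] was designed to capture it.

The main learning result of that paper (Theorem 4.2 there) is an adaptive policy with regret $\tilde O(k^{3/4}n^{3/4})$ against the best non-adaptive policy that knows the demand. The policy estimates the size of each valuation group by subtracting earlier estimates from the current sales. The errors are therefore dependent, and the proof controls their sum with a supermartingale and the Azuma–Hoeffding inequality.

Two observations remove this difficulty. First, the seller needs only the *demand curve*, that is, the number of customers who can afford each price. Revenue is a non-negative combination of these numbers with total weight at most $v_1$, so errors at different prices do not add up. Second, the raw sales already estimate the demand curve well enough. Their bias comes from customers who leave during exploration, and the regret bound writes those customers off in any case.

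### 1.1 Our Contribution

All proofs below are self-contained.

1. **A Short Proof of the Regret Bound.** We show that a learn-then-earn policy has regret at most $5v_1(kn)^{2/3}$ for all $n$, $k$, prices and monitoring rates; see Theorem 4.2. This implies the original theorem and its later improvement, with no logarithmic factor.

   a) **No Debiasing.** The estimator is a rescaled sales count, with no recursion.

   b) **No Martingales or Tail Bounds.** We use only the mean and variance of each count. The dependence between counts never enters; see Lemma 4.3.

2. **A Better Dependence on $k$.** Changing one inequality gives regret $8v_1(k\log 2k)^{1/3}n^{2/3}$; see Theorem 4.5.

3. **Competitive Ratios.** The payment formula behind the regret bound also gives the paper's other headline results in a few lines. These are the guarantees $1/k$ and $1/(1+\log(v_1/v_k))$ for non-adaptive policies, and the optimality of $1/k$; see Theorems 3.1 and 3.2.

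### 1.2 Literature Review

**Pricing in the Pool Model.** The model, the optimality of markdown policies, and the plan of exploring the prices in decreasing order before optimizing against the estimates all come from [Anonymous, 2023]. The closest work is its later version [Cui et al., 2023], whose $\tilde O(k^{2/3}n^{2/3})$ bound is the best we know of. That version keeps the debiased estimator, and its analysis rests on a "self-neutralizing" property of the cumulative errors and on conditional sub-Gaussianity. It also shows that revenue is concave in the time spent at each price.

**Learning in the Stream Model.** Regret bounds for pricing go back to [Kleinberg and Leighton, 2003], and [Besbes and Zeevi, 2009] analyze policies that learn first and earn afterwards. Our proof follows the textbook explore-first argument for bandits [Slivkins, 2019, Chapter 1]. What we add is the pair of observations that makes this argument apply to a pool.

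**Price Skimming.** The schedule in Section 3 is the price-skimming rule of [Eren and Maglaras, 2010]; see also [Ball and Queyranne, 2009] and [Ma et al., 2021]. In the pool model, [Anonymous, 2023] reaches the same schedule by linearizing a bilevel program. Section 3 keeps that paper's linearization, benchmark and hard instances, and only shortens the verification.

## 2 Model and Preliminaries

The selling horizon is $[0,1]$. Valuations and prices lie in a known set $v_1>\dots>v_k>0$ (equal values can be merged), and we put $v_{k+1}:=0$. Group $i$ consists of $n_i$ customers with valuation $v_i$, where $\sum_i n_i=n$. The *demand curve* is
$$N_i:=n_1+\dots+n_i .$$

**Customer Behavior.** The customers look at the price at the jump times of independent Poisson processes of rate $\lambda>0$. A customer buys, and leaves, at her first look at a price not exceeding her valuation. The probability that her process jumps in a fixed set of times of measure $x$ is
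$$q(x):=1-e^{-\lambda x}.$$

**Policy.** A policy $\pi$ chooses the price as a function of the past. Its expected revenue on an instance $\mathcal I=(\lambda,\{n_i\},\{v_i\})$ is $\mathrm{Rev}(\pi,\mathcal I)$. It is *non-adaptive* if its price path is a deterministic measurable function of time, and $\mathrm{OPT}(\mathcal I)$ is the best expected revenue of such a policy. We drop $\mathcal I$ when it is clear.

For $t=(t_1,\dots,t_k)\ge0$, the *markdown schedule* $t$ posts $v_1$ for time $t_1$, then $v_2$ for time $t_2$, and so on. We write $\Delta_T$ for the simplex of schedules of total length $T$.

### 2.1 Revenue Under Known Demand

Define
$$r_i(t):=\sum_{j=i}^k (v_j-v_{j+1})\,q(t_i+\dots+t_j). \tag{1}$$

**Lemma 2.1 (Payment Formula).** *Suppose a deterministic price path posts each $v_j$ for total time $t_j$. Then a group-$i$ customer who is present at the start pays at most $r_i(t)$ in expectation. Equality holds for the markdown schedule $t$.*

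*Proof.* Her payment $P$ satisfies $P=\sum_{j\ge i}(v_j-v_{j+1})\mathbf 1(P\ge v_j)$. The event $P\ge v_j$ requires her process to jump while the price is one of $v_i,\dots,v_j$, which has probability $q(t_i+\dots+t_j)$. Under a markdown schedule such a jump is also sufficient, because no price below $v_j$ precedes it. ∎

In particular, some markdown schedule in $\Delta_1$ attains $\mathrm{OPT}$. Comparing (1) term by term gives $v_1\ge r_1\ge\dots\ge r_k\ge r_{k+1}:=0$. Put $w_i:=r_i-r_{i+1}$. Summing $\mathrm{Rev}(t)=\sum_i n_ir_i(t)$ by parts, we obtain for a schedule of any length
$$\mathrm{Rev}(t)=\sum_{i=1}^k N_i\,w_i(t),\qquad w_i(t)\ge0,\qquad \sum_{i=1}^k w_i(t)\le v_1. \tag{2}$$

## 3 Competitive Ratio of Non-adaptive Policies

This section is not used in the proof of the regret bound. Let
$$Q:=\sum_{j=1}^k\Big(1-\frac{v_{j+1}}{v_j}\Big),\qquad t^\circ_j:=\frac1Q\Big(1-\frac{v_{j+1}}{v_j}\Big).$$
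The schedule $t^\circ\in\Delta_1$ is computed from the prices alone in $O(k)$ operations.

**Theorem 3.1 (Guarantee of Price Skimming).** *On every instance, $t^\circ$ earns at least $1/Q$ times the expected revenue of any policy. Moreover, $Q\le\min\{k,\ 1+\log(v_1/v_k)\}$.*

*Proof.* By concavity, $q(1)x\le q(x)\le\lambda x$ on $[0,1]$. Substituting this in (1) and exchanging the sums gives, for $t\in\Delta_1$,
$$q(1)\,\ell_i(t)\le r_i(t)\le\lambda\,\ell_i(t),\qquad\text{where }\ \ell_i(t):=\sum_{j\ge i}v_jt_j. \tag{3}$$
The sum $\ell_i(t^\circ)$ telescopes to $v_i/Q$, so $r_i(t^\circ)\ge q(1)v_i/Q$. No policy collects more than $q(1)v_i$ from a group-$i$ customer in expectation, since she must look in order to buy. Finally, the last term of $Q$ is $1$, and every other term is at most $\min\{1,\log(v_j/v_{j+1})\}$. ∎

**Theorem 3.2 (Optimality of $1/k$).** *For every $k$ and $\varepsilon>0$, there are $k$ prices and a rate $\lambda$ such that every non-adaptive policy earns at most $(1/k+\varepsilon)\,\mathrm{OPT}$ for some group sizes summing to $n$.*

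*Proof.* Let $t\in\Delta_1$ record the time that the policy spends at each price. Put $c_1:=1/v_1$ and $c_i:=1/v_i-1/v_{i-1}>0$ for $i>1$. Then $\sum_ic_i\ell_i(t)=\sum_jt_j=1$, and the same holds for $t^\circ$. Hence $\ell_i(t)\le\ell_i(t^\circ)=v_i/Q$ for some $i$.

Place all customers in group $i$. By Lemma 2.1 and (3), the policy earns at most $n\lambda v_i/Q$, whereas the constant price $v_i$ earns $nq(1)v_i$. For $v_j=\phi^{\,j}$ we have $Q=k-(k-1)\phi$, so the ratio $\lambda/(q(1)Q)$ tends to $1/k$ as $\lambda,\phi\to0$. ∎

## 4 Low Regret Without Debiasing

The seller now knows $n$, $\lambda$ and the prices, and observes the sales. The group sizes are unknown.

**Definition 4.1 (Regret).** The *regret* of a policy $\pi$ is $\mathrm{Regret}(\pi):=\sup_{\mathcal I}\{\mathrm{OPT}(\mathcal I)-\mathrm{Rev}(\pi,\mathcal I)\}$, where $\mathcal I$ ranges over all group sizes summing to $n$.

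**Theorem 4.2 (Main Theorem).** *For all $n,k\ge1$, all prices and all $\lambda>0$, the policy $\pi_p$ of Algorithm 1 with $p=\frac14(kn)^{-1/3}$ satisfies*
$$\mathrm{Regret}(\pi_p)\le5v_1(kn)^{2/3}\le 5v_1k^{3/4}n^{3/4}.$$

> **Algorithm 1: Learn-then-Earn from Raw Sales**
>
> **Data:** The prices, the rate $\lambda$, and a parameter $p\in(0,1)$. Define $\delta$ by $q(\delta)=p$, and let $s:=k\delta$.
>
> **Learning phase.** For $i=1,\dots,k$, post $v_i$ for time $\delta$, count the sales $D_i$, and set $\hat N_i:=D_i/p$. Stop if the horizon ends.
>
> **Earning phase.** From time $s$, follow a schedule $\hat t\in\Delta_{1-s}$ that maximizes $\sum_i\hat N_iw_i(t)$.

The maximum exists by compactness, and ties are broken by a fixed rule. A union bound over the $k$ periods gives $q(s)\le kp$.

If $s\ge1$, the regret is at most $v_1nq(1)\le v_1nkp$, which is below every bound claimed in this section. We therefore assume $s<1$. We fix an instance and write
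$$\mathcal E:=\max_i|\hat N_i-N_i|.$$

### 4.1 Estimating the Demand Curve

**Lemma 4.3 (Estimation Error).** *For each $i$, we have $|\mathbb E\hat N_i-N_i|\le nkp$ and $\mathrm{Var}(\hat N_i)\le n/p$. Consequently,*
$$\mathbb E[\mathcal E]\le nkp+\sqrt{nk/p}.$$

*Proof.* The learning prices are fixed in advance, so different customers act independently in this phase. A customer in group $j\le i$ buys in period $i$ with probability $(1-p)^{i-j}p$, which lies between $(1-kp)p$ and $p$. No other customer can afford $v_i$. Thus $D_i$ is a sum of $N_i\le n$ independent indicators with means in that range, and the first two bounds follow.

The last bound follows from the triangle inequality and
$$\mathbb E\max_i|\hat N_i-\mathbb E\hat N_i|\le\Big(\mathbb E\sum_i(\hat N_i-\mathbb E\hat N_i)^2\Big)^{1/2}\le\sqrt{nk/p}. \tag{4}$$
∎

### 4.2 Bounding the Regret

**Lemma 4.4 (From Error to Regret).** *We have $\mathrm{OPT}-\mathrm{Rev}(\pi_p)\le2v_1\big(nkp+\mathbb E[\mathcal E]\big)$.*

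*Proof.* There are three losses. Throughout, $\mathrm{Rev}(t)$ is the revenue (2) of a schedule on the full pool.

*Lost time.* Let $t^*\in\Delta_{1-s}$ be an optimal markdown schedule for $[0,1]$, cut off at time $1-s$. The cut affects only customers who look during the last $s$ units of time. Since $q(s)\le kp$,
$$\mathrm{Rev}(t^*)\ge\mathrm{OPT}-v_1nkp.$$

*Misestimated demand.* By (2), the function that $\hat t$ maximizes is within $v_1\mathcal E$ of $\mathrm{Rev}$ at every schedule. Hence
$$\mathrm{Rev}(\hat t)\ge\mathrm{Rev}(t^*)-2v_1\mathcal E.$$

*Lost customers.* Condition on the history up to time $s$. This fixes $\hat t$, and the Poisson processes start afresh. By Lemma 2.1, each remaining group-$i$ customer pays $r_i(\hat t)$ in expectation. Each departed customer accounts for at most $v_1$ of $\mathrm{Rev}(\hat t)$, so the earning phase yields at least $\mathrm{Rev}(\hat t)-v_1\sum_iD_i$ in conditional expectation. Since $\mathbb ED_i\le np$,
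$$\mathrm{Rev}(\pi_p)\ge\mathbb E[\mathrm{Rev}(\hat t)]-v_1nkp.$$

Combining the three inequalities proves the lemma. ∎

*Proof of Theorem 4.2.* By Lemmas 4.3 and 4.4, with $p=\frac14(kn)^{-1/3}$,
$$\mathrm{Regret}(\pi_p)\le v_1\Big(4nkp+2\sqrt{nk/p}\Big)=5v_1(kn)^{2/3}.\qquad∎$$

### 4.3 Refinements

The main proof is now complete. We can improve the dependence on $k$ by sharpening (4) with the standard exponential bound on a maximum [Boucheron et al., 2013, Section 2.5].

**Theorem 4.5 (Cube-Root Dependence on $k$).** *Let $L:=\log 2k$ and $p:=(L/(k^2n))^{1/3}$. Then $\mathrm{Regret}(\pi_p)\le8v_1(kL)^{1/3}n^{2/3}$.*

*Proof.* We have $p<1$ because $L<k^2$. If $n<kL$, the bound exceeds $v_1n$ and is trivial. Otherwise $np\ge L$, so $a:=\sqrt{L/(np)}\le1$.

An indicator $B$ with mean $\mu\le p$ satisfies $\mathbb Ee^{b(B-\mu)}\le e^{\mu(e^b-1-b)}\le e^{pb^2}$ for $|b|\le1$. By independence across customers, $\mathbb Ee^{\pm a(D_i-\mathbb ED_i)}\le e^{npa^2}=e^L$. Jensen's inequality then gives
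$$\exp\Big(a\,\mathbb E\max_i|D_i-\mathbb ED_i|\Big)\le2k\,e^{L}=e^{2L}.$$
So the left side of (4) is at most $2L/(ap)=2\sqrt{nL/p}$. By the bias bound in Lemma 4.3 and by Lemma 4.4, the regret is at most $4v_1\big(nkp+\sqrt{nL/p}\big)=8v_1(kL)^{1/3}n^{2/3}$. ∎

**Remark 4.6 (The Debiased Policy).** The same proof covers the original policy of [Anonymous, 2023], run with all exploration periods equal to $\delta$. That policy explores only $v_1,\dots,v_{k-1}$. It sets $\hat n_i=D_i/p-\sum_{j<i}(\hat n_j-D_j)$ for $i<k$, chooses $\hat n_k$ so that the estimates sum to $n$, and follows the best markdown schedule for these estimates. Its estimate of $N_k$ is exact, and for $i<k$ its estimate of $N_i$ is
$$\hat n_1+\dots+\hat n_i=\hat N_i+\sum_{j<i}D_j.$$
The extra term adds at most $nkp$ to the bound on $\mathbb E[\mathcal E]$, and the proof of Lemma 4.4 is unchanged with $s=(k-1)\delta$. Theorems 4.2 and 4.5 therefore hold for that policy with constants $6$ and $10$ in place of $5$ and $8$.

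**Remark 4.7 (Computation).** Since $N_i$ is non-decreasing in $i$, replacing $\hat N_i$ by $\max_{j\le i}\hat N_j$ does not increase $\mathcal E$. The objective of the earning phase then becomes a non-negative combination of the concave functions (1), to be maximized over a simplex. Solving this problem to additive accuracy $\eta$ adds at most $\eta$ to the regret bound.

## 5 Future Work

1. **The optimal rate.** We prove no lower bound on the regret. It would be interesting to know whether a policy that keeps learning can achieve $\tilde O(\sqrt{kn})$, uniformly in $\lambda$ and the prices.
2. **A stronger benchmark.** Identity (2) concerns schedules fixed in advance. Competing with the best adaptive policy that knows the demand would also require a bound on the value of adaptivity.
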